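\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A Short Privacy Analysis of Federated Learning\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Huang, Huang, Jawanpuria and Mishra is a differential privacy guarantee for PriRFed, a federated learning framework on Riemannian manifolds. Its proof chains five general results, the deepest being the advanced composition theorem. We replace the chain by one elementary inequality and a backward induction over the rounds, using no densities, decompositions of measures or martingales. As printed, for record-level adjacency, the theorem is false for some parameters, so it cannot be proved verbatim. Our induction gives the optimal record-level guarantee, which implies the printed one for every choice of parameters for which that one is true. It also proves the theorem for all parameters, with its original constants, when local privacy is read at the level of agents.
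\end{abstract}

\section{Introduction}\label{sec:intr}

This paper concerns the privacy of a distributed method for problems of the form
\begin{equation}\label{prob}
\min_{x\in\mathcal M}\ \sum_{i=1}^N p_i f(x,D_i),\qquad p_i=\frac{N_i}{N_1+\dots+N_N},
\end{equation}
where $\mathcal M$ is a Riemannian manifold and $f(\cdot,D_i)$ is the empirical risk on the $N_i$ records $D_i$ held by agent $i$. In the framework PriRFed of Huang et al.~\cite{HHJM24}, a server samples $s$ of the $N$ agents in each of $T$ rounds. These agents train locally under differential privacy (DP), and the server averages their results on $\mathcal M$.

The main theorem about this framework is \cite[Theorem~4.2]{HHJM24}. Put
\begin{equation}\label{eq:tilde}
\rho=s/N,\qquad \tilde\epsilon=\log\bigl(1+\rho(e^{s\epsilon}-1)\bigr),\qquad \tilde\delta=\rho s\delta .
\end{equation}
The theorem asserts that if local training is $(\epsilon,\delta)$-DP, then for every $\hat\delta\in(0,1)$ the output of PriRFed is $(\epsilon',\delta')$-DP, where
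\begin{equation}\label{eq:claim}
\epsilon'=\min\Bigl\{T\tilde\epsilon,\ \tilde\epsilon\sqrt{2T\log(1/\hat\delta)}+T\tilde\epsilon(e^{\tilde\epsilon}-1)\Bigr\},\qquad \delta'=\hat\delta+T\tilde\delta .
\end{equation}
The proof there combines pre-processing by stable transformations, sequential composition, amplification by subsampling, post-processing and advanced composition. The subsampling step has a gap. Whole agents are sampled, so amplification needs privacy against the replacement of a whole agent, whereas the hypothesis protects a single record. We give a short direct proof and determine exactly when \eqref{eq:claim} is valid.

\subsection{Related work}

Advanced composition is due to Dwork et al.~\cite{DRV10}, who reduce to the case $\delta=0$ and apply Azuma's inequality to the privacy loss. Kairouz et al.~\cite{KOV17} found the optimal bound by showing that any $(\epsilon,\delta)$-close pair of distributions can be simulated from a four-point randomized response. Murtagh and Vadhan~\cite{MV16} constructed the simulation explicitly, and Steinke~\cite[Section~4]{Ste22} gives a streamlined account through concentrated DP. Another route uses the composition theorems for trade-off functions~\cite{DRS22} or dominating pairs~\cite{ZDW22}. These are the simplest proofs that we know. Each works with likelihood ratios or optimal tests.

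Several ingredients of our argument have precedents. One-step recursions for the optimal $\delta$ appear in \cite{DDR19,CJS24}. Lyu~\cite{Lyu22} proves composition for R\'enyi DP by carrying a test function backward through the rounds, and we do the same with a pair of functions. Our Lemma~\ref{lem:key} is a dual form of the simulation of \cite{KOV17} and can be deduced from it. What we have not seen elsewhere is its direct proof, which makes the simulation unnecessary.

\paragraph{In Euclidean space.} Amplification by subsampling is studied in \cite{KLN11,BBG18}, and the calculation \eqref{eq:amp} below is the standard one. Bun et al.~\cite{BDG22} showed that sampling clusters of records need not amplify privacy, because the output can reveal which cluster was chosen. Example~\ref{ex:counter} is a finite variant of their two-cluster example. Has{\i}rc{\i}o\u{g}lu and G\"und\"uz~\cite{HG22} analyze the same effect in federated learning with Gaussian noise.

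\paragraph{On manifolds.} PriRFed combines the aggregation of Li and Ma~\cite{LM22} with private local solvers such as that of Han et al.~\cite{HMJG22}. Pautrel et al.~\cite{PBG26} recently gave an $f$-DP analysis of a projection-based method with Gaussian noise. They cite a 2026 version of the PriRFed paper, which we have not examined. Everything said here about \cite{HHJM24} refers to the arXiv version of April 2024.

\subsection{Our work and main contributions}

Rather than follow the privacy loss forward in time, we fix a test on the output and follow its two error probabilities backward. This gives the following results.
\begin{itemize}
\item One inequality (Lemma~\ref{lem:key}) and one induction (Theorem~\ref{th:walk}) bound the privacy of PriRFed in terms of a random walk with independent steps. No theorem about DP is quoted.
\item The guarantee \eqref{eq:claim} follows at record level whenever $\tilde\epsilon\ge\epsilon$, in particular whenever $s^2\ge N$. It follows for all parameters when the agents have datasets of equal size and share a local procedure that is private at agent level (Theorem~\ref{th:main}).
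\item Some restriction is unavoidable. If $\tilde\epsilon<\epsilon$, then \eqref{eq:claim} fails at record level for every $T$ once $\delta$ and $\hat\delta$ are small. The random walk bound holds without restriction and is optimal, so it contains every valid case of \eqref{eq:claim} (Corollary~\ref{cor:exact}).
\end{itemize}
The convergence results of \cite{HHJM24} for particular local solvers are not considered.

\subsection{Outline}

Sections~\ref{sec:prel} and~\ref{sec:alg} fix the notation and recall the algorithm. The whole proof is in Section~\ref{sec:privacy}. Section~\ref{sec:tight} shows that the result cannot be strengthened, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

We write $[N]=\{1,\dots,N\}$, $y_+=\max\{y,0\}$, and $Pu=\int u\,\mathrm dP$ for a probability measure $P$. All sets and functions are measurable.

\paragraph{Differential privacy.} Two inputs $D=(D_1,\dots,D_N)$ and $D'$, or two local datasets, are adjacent if one arises from the other by replacing a single record.

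\begin{definition}[Differential privacy]
Let $\epsilon,\delta\ge0$. Probability measures $P,Q$ are $(\epsilon,\delta)$-close if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all sets $E$. A mechanism is $(\epsilon,\delta)$-DP if its output laws on any two adjacent inputs are $(\epsilon,\delta)$-close.
\end{definition}

If $P,Q$ are $(\epsilon,\delta)$-close and $0\le g\le c$, then taking $E=\{g>y\}$ and integrating over $y\in[0,c]$ gives
\begin{equation}\label{eq:level}
Pg-e^\epsilon Qg\le c\delta,\qquad Qg-e^\epsilon Pg\le c\delta .
\end{equation}

\paragraph{Concentration.} The only outside result used in Section~\ref{sec:privacy} is Hoeffding's inequality~\cite{Hoe63}. If $V$ is a sum of $T$ independent variables with values in $[-\eta,\eta]$, and $\hat\delta\in(0,1)$, then
\begin{equation}\label{eq:hoeffding}
\Pr\Bigl\{V>\mathbb E[V]+\eta\sqrt{2T\log(1/\hat\delta)}\Bigr\}\le\hat\delta .
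\end{equation}

\section{Private federated learning on Riemannian manifolds}\label{sec:alg}

Algorithm~\ref{alg} recalls PriRFed. Every sampling step and every call to a local procedure uses fresh randomness. The server combines the uploads $y_i$ by the tangent mean
\begin{equation}\label{eq:mean}
x^{(t+1)}=\mathrm{Exp}_{x^{(t)}}\Biggl(\sum_{i\in\mathcal S_t}\frac{N_i}{\sum_{j\in\mathcal S_t}N_j}\,\mathrm{Exp}_{x^{(t)}}^{-1}(y_i)\Biggr),
\end{equation}
where $\mathrm{Exp}$ is the exponential map. As in \cite{HHJM24}, this expression is assumed to be well defined. On $\mathcal M=\mathbb R$ it is the weighted average.

\begin{algorithm}[ht]
\caption{PriRFed~\cite{HHJM24}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a fixed point $x^{(0)}\in\mathcal M$, datasets $D_1,\dots,D_N$, integers $s\in[N]$ and $T\ge1$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw $\mathcal S_t$ uniformly from the subsets of $[N]$ of size $s$;
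\STATE Each $i\in\mathcal S_t$ trains on $D_i$, starting from $x^{(t)}$, and uploads the result $y_i$;
\STATE Compute $x^{(t+1)}$ by \eqref{eq:mean};
\ENDFOR
\STATE Return $\tilde x=x^{(T)}$ (Option 1), or a uniformly chosen $\tilde x$ among $x^{(1)},\dots,x^{(T)}$ (Option 2).
\end{algorithmic}
\end{algorithm}

Local training is called $(\epsilon,\delta)$-DP, with $\delta\le1$, if the mechanism $D_i\mapsto y_i$ is $(\epsilon,\delta)$-DP for every agent, round and starting point.

\section{Privacy guarantee analysis}\label{sec:privacy}

The analysis rests on the following inequality.

\begin{lemma}[One-step inequality]\label{lem:key}
Let $P,Q$ be $(\eta,\gamma)$-close and put $k=e^\eta$. For all bounded functions $u,v\ge0$,
\[
Pu+Qv\ \ge\ \frac{1-\gamma}{1+k}\Bigl(\inf(ku+v)+\inf(u+kv)\Bigr).
\]
\end{lemma}

\begin{proof}
Call the two infima $A$ and $B$. Since $A\le kB$ and $B\le kA$, the equations $kb+c=A$ and $b+kc=B$ have a solution $b,c\ge0$. Put $\phi=(b-u)_+\le b$ and $\psi=(c-v)_+\le c$. From $u+kv\ge b+kc$ we get $(u-b)_+\ge k\psi$, and likewise $(v-c)_+\ge k\phi$. That is,
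\[
u\ge b-\phi+k\psi,\qquad v\ge c-\psi+k\phi .
\]
Integrating and using \eqref{eq:level},
\[
Pu+Qv\ \ge\ b+c-(P\phi-kQ\phi)-(Q\psi-kP\psi)\ \ge\ (1-\gamma)(b+c)=(1-\gamma)\frac{A+B}{1+k}.\qedhere
\]
\end{proof}

The next definition records all that we need to know about a round.

\begin{definition}[Type of a round]\label{def:type}
Let $r,\gamma\in[0,1]$ and $\eta\ge0$. The rounds have type $(r,\eta,\gamma)$ if, for all adjacent $D,D'$, all $t$ and all $x^{(t)}$, the laws of $x^{(t+1)}$ under $D$ and $D'$ can be written as
\[
\bar P=(1-r)C+rP,\qquad \bar Q=(1-r)C+rQ,
\]
where $C,P,Q$ are probability measures and $P,Q$ are $(\eta,\gamma)$-close.
\end{definition}

Given a type, put $k=e^\eta$ and let $W$ be the sum of $T$ independent copies of a step $Z$ with the law
\[
\begin{array}{c|cccc}
Z&0&\eta&-\eta&+\infty\\ \hline
\text{probability}&1-r&r(1-\gamma)k/(1+k)&r(1-\gamma)/(1+k)&r\gamma
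\end{array}
\]
and define
\[
\Delta_{r,\eta,\gamma}(a)=\mathbb E\bigl[(1-e^{a-W})_+\bigr]\le\Pr\{W>a\}.
\]
For $r=1$, the following bound is that of the optimal composition theorem of \cite{KOV17}.

\begin{theorem}[Random walk bound]\label{th:walk}
If the rounds have type $(r,\eta,\gamma)$, then Algorithm~\ref{alg}, with either option, is $(a,\Delta_{r,\eta,\gamma}(a))$-DP for every $a\ge0$.
\end{theorem}

\begin{proof}
Fix adjacent $D,D'$ and a set $E\subseteq\mathcal M$. Continue the algorithm from a history $h=(x^{(0)},\dots,x^{(t)})$. Let $u_t(h)$ be the probability that $\tilde x\notin E$ on input $D$, and $v_t(h)$ the probability that $\tilde x\in E$ on input $D'$. Put
\[
R_t(a)=\inf_h\bigl(u_t(h)+e^av_t(h)\bigr)\quad(a\in\mathbb R),\qquad R_t(-\infty)=0 .
\]
The last line of the algorithm does not read the data, so $u_T+v_T=1$ and $R_T(a)\ge\min\{1,e^a\}$. For $t<T$, fix $h$, integrate over the next iterate, and apply Lemma~\ref{lem:key} to $u_{t+1}(h,\cdot)$ and $e^av_{t+1}(h,\cdot)$:
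\begin{align*}
u_t(h)+e^av_t(h)&=(1-r)\,C(u_{t+1}+e^av_{t+1})+r\bigl(Pu_{t+1}+Q(e^av_{t+1})\bigr)\\
&\ge(1-r)R_{t+1}(a)+\frac{r(1-\gamma)}{1+k}\bigl(kR_{t+1}(a-\eta)+R_{t+1}(a+\eta)\bigr).
\end{align*}
Thus $R_t(a)\ge\mathbb E[R_{t+1}(a-Z)]$. Using this $T$ times gives
\[
1-\Pr\nolimits_D\{\tilde x\in E\}+e^a\Pr\nolimits_{D'}\{\tilde x\in E\}=R_0(a)\ge\mathbb E\bigl[\min\{1,e^{a-W}\}\bigr]=1-\Delta_{r,\eta,\gamma}(a).\qedhere
\]
\end{proof}

The following assumption supplies what is missing from the subsampling step of \cite{HHJM24}.

\begin{assumption}\label{ass}
Either $s=1$ or $N_1=\dots=N_N$. Moreover, in every round and from every starting point, the laws of the uploads of any two agents are $(s\epsilon,s\delta)$-close, whatever their datasets.
\end{assumption}

It holds automatically in the agent-level reading of the theorem. There all agents apply one procedure to datasets of one size, and this procedure is $(\epsilon,\delta)$-DP with respect to replacing the entire dataset. We can now prove the privacy guarantee.

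\begin{theorem}[Privacy guarantee of Algorithm~\ref{alg}]\label{th:main}
Suppose that local training is $(\epsilon,\delta)$-DP.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} is $(a,\Delta_{\rho,\epsilon,\delta}(a))$-DP for every $a\ge0$.
\item[(ii)] If $\tilde\epsilon\ge\epsilon$, or if Assumption~\ref{ass} holds, then for every $\hat\delta\in(0,1)$ it is $(\epsilon',\delta')$-DP with the constants \eqref{eq:claim}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $D,D'$ differ at agent $i$, and fix $t$ and $x^{(t)}$. With probability $1-\rho$ agent $i$ is not sampled, and then $x^{(t+1)}$ has the same law $C$ on both inputs. Let $P,Q$ be its two laws given $i\in\mathcal S_t$. If $i$ is sampled and uploads $y$, the probability $g(y)$ that $x^{(t+1)}$ lies in a given set $F$ is the same on both inputs. So $P,Q$ are $(\epsilon,\delta)$-close by \eqref{eq:level}. The rounds have type $(\rho,\epsilon,\delta)$, and Theorem~\ref{th:walk} applies.

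(ii) We first check that the mixtures $\bar P,\bar Q$ from (i) are $(\tilde\epsilon,\tilde\delta)$-close. They are $(\epsilon,\rho\delta)$-close, which settles the case $\tilde\epsilon\ge\epsilon$. Otherwise $s<N$ and Assumption~\ref{ass} holds. In a uniform sample containing $i$, replace $i$ by a uniformly chosen unsampled agent. The result is a uniform sample avoiding $i$. All weights in \eqref{eq:mean} equal $1/s$, so the replacement only exchanges one upload for an $(s\epsilon,s\delta)$-close one. Applying \eqref{eq:level} as in (i) and averaging over the two samples shows that $P,C$ are $(s\epsilon,s\delta)$-close. Hence $P(F)\le e^{s\epsilon}m+s\delta$ for $m=\min\{Q(F),C(F)\}\le\bar Q(F)$, and
\begin{equation}\label{eq:amp}
\bar P(F)-\bar Q(F)\le\rho\bigl(P(F)-m\bigr)\le\rho(e^{s\epsilon}-1)\bar Q(F)+\rho s\delta=(e^{\tilde\epsilon}-1)\bar Q(F)+\tilde\delta .
\end{equation}
The same holds with $D$ and $D'$ exchanged.

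We may assume $\tilde\delta<1$, since otherwise $\delta'>1$. The rounds then have type $(1,\tilde\epsilon,\tilde\delta)$, and by Theorem~\ref{th:walk} it suffices to show $\Pr\{W>\epsilon'\}\le\delta'$ for this type. We have $\Pr\{W=\infty\}\le T\tilde\delta$. Given $W<\infty$, the steps are independent, equal $\pm\tilde\epsilon$, and have mean $\tilde\epsilon(e^{\tilde\epsilon}-1)/(e^{\tilde\epsilon}+1)$. Then $W$ never exceeds the first entry of the minimum in \eqref{eq:claim}, and by \eqref{eq:hoeffding} it exceeds the second with probability at most $\hat\delta$.
\end{proof}

Since $e^{s\epsilon}-1\ge s(e^\epsilon-1)$, the condition $\tilde\epsilon\ge\epsilon$ holds whenever $s^2\ge N$. Adjacency was used only to know that $D,D'$ differ at one agent, whose two upload laws are $(\epsilon,\delta)$-close. In the agent-level reading, the conclusion therefore also holds at agent level.

\section{Tightness analysis}\label{sec:tight}

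This section explains why Theorem~\ref{th:main}(ii) needs a hypothesis. None of it is used in Section~\ref{sec:privacy}, and the proofs are in Appendix~\ref{app}.

\begin{example}[A counterexample to the printed theorem]\label{ex:counter}
Let $\mathcal M=\mathbb R$, $N=2$ and $s=T=1$. Each agent holds two bits. If $\ell$ of them are ones, it uploads $1$ with probability $2^{\ell-3}$ and $0$ otherwise. This procedure is $(\log2,0)$-DP, so \eqref{eq:claim} gives $e^{\epsilon'}\le3/2$ and $\delta'=\hat\delta$. On the adjacent inputs $((1,1),(0,0))$ and $((1,0),(0,0))$, the output is $1$ with probabilities $5/16$ and $3/16$. Since
\[
\frac5{16}-\frac32\cdot\frac3{16}=\frac1{32},
\]
the asserted guarantee fails for every $\hat\delta<1/32$.
\end{example}

More generally, Theorem~\ref{th:main}(i) is optimal for all parameters. In the rest of the paper, $\epsilon>0$, $k=e^\epsilon$ and $\Delta=\Delta_{\rho,\epsilon,\delta}$.

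\begin{theorem}[Optimality]\label{th:tight}
Fix $N,s,T,\epsilon,\delta$, and let $a\ge0$ and $0\le d<\Delta(a)$. On $\mathcal M=\mathbb R$ there is an $(\epsilon,\delta)$-DP local procedure, common to all agents and acting on datasets of one size, for which Algorithm~\ref{alg} with Option~1 is not $(a,d)$-DP.
\end{theorem}

\begin{corollary}[Exact range of validity]\label{cor:exact}
For given $N,s,T,\epsilon,\delta,\hat\delta$, the record-level statement of \cite[Theorem~4.2]{HHJM24} is true if and only if $\Delta(\epsilon')\le\delta'$, in which case it follows from Theorem~\ref{th:main}(i). If $\tilde\epsilon<\epsilon$, then for every $T$ it is false for all sufficiently small $\delta$ and $\hat\delta$.
\end{corollary}

For instance, the first entry of \cite[Table~1]{HHJM24} takes $N=100$, $s=1$, $T=50$ and $(\epsilon,\delta)=(0.15,10^{-4})$, and reports $(\epsilon',\delta')=(0.0426,\,0.00105)$. The event that one step equals $\epsilon$ and the other $49$ vanish already gives
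\[
\Delta(\epsilon')\ge\Delta(0.043)\ge50\cdot0.99^{49}\cdot0.01\,(1-10^{-4})\,\frac{e^{0.15}}{1+e^{0.15}}\,(1-e^{-0.107})>0.016 .
\]
So that entry does not follow from local $(\epsilon,\delta)$-DP alone. The next bound is a closed form that holds for all parameters.

\begin{corollary}\label{cor:closed}
Suppose that local training is $(\epsilon,\delta)$-DP. Let $\hat\delta\in(0,1)$ and $L=\log(1/\hat\delta)$. Then Algorithm~\ref{alg} is $(a,\hat\delta+\rho T\delta)$-DP with
\[
a=\rho T\epsilon\tanh(\epsilon/2)+\epsilon\sqrt{2\rho TL}+\epsilon L/3 .
\]
\end{corollary}

Finally, the condition on the sizes in Assumption~\ref{ass} cannot be dropped, because the weights can reveal who was sampled.

\begin{example}
Let $\mathcal M=\mathbb R$, $T=1$, $s=2$, $N_1=2$, and $N_i=1$ for $i>1$. Each agent holds bits and uploads $\pm1$. It chooses $+1$ with probability $k/(1+k)$ if all its bits are ones, and with probability $1/(1+k)$ otherwise. Any two uploads are then $(\epsilon,0)$-close. The output is $1/3$ exactly when agent~1 is sampled and sends $+1$ while its partner sends $-1$. One bit of agent~1 can change the probability of this event by the factor $k$. Hence \eqref{eq:claim} fails for small $\hat\delta$ once $N$ is so large that $\tilde\epsilon<\epsilon$.
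\end{example}

\section{Conclusion}\label{sec:concl}

The privacy of PriRFed follows from one inequality for a pair of nonnegative functions, applied once per round. The argument gives the optimal record-level guarantee for arbitrary $(\epsilon,\delta)$-DP local training. It recovers the constants of \cite{HHJM24} at agent level for all parameters, and at record level for exactly those parameters for which they are correct.

\appendix
\section{Proofs for Section~\ref{sec:tight}}\label{app}

\subsection{Proof of Theorem~\ref{th:tight}}

\begin{proof}
We embed the randomized response of \cite{KOV17} in the algorithm. Let $x^{(0)}=0$ and let each agent hold $2n+1$ bits. An agent with $\ell$ ones that receives $x$ uploads $5x+sY$, where $Y$ is drawn as follows. With probability $1/(1+k^{\min\{\ell,2n\}-n})$, set $Y=0$. Otherwise draw $Y$ from $\{1,2,3,4\}$ with the probabilities
\[
\Bigl(\delta,\ \frac{(1-\delta)k}{1+k},\ \frac{1-\delta}{1+k},\ 0\Bigr)
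\]
if $\ell=2n+1$, and with these probabilities in reverse order if $\ell\le2n$. Changing one bit either multiplies the probability of each value of $Y$ by a factor in $[1/k,k]$, or only reverses the four probabilities. In both cases the two laws are $(\epsilon,\delta)$-close, so the procedure is $(\epsilon,\delta)$-DP.

Give agent~1 the count $\ell=2n+1$ in $D$ and $\ell=2n$ in $D'$, and give all other agents $\ell=0$. The output lies in a finite set that does not depend on $n$. As $n\to\infty$, its laws converge to the laws $\mu,\mu'$ obtained when agent~1 never sets $Y=0$ and all other agents always do.

In this limit $x^{(t+1)}=5x^{(t)}+Y_t$, where $Y_t$ is the draw of agent~1 if it is sampled and $0$ otherwise. The independent variables $Y_0,\dots,Y_{T-1}$ are thus the base-$5$ digits of the output. Under $D$, the log-likelihood ratio of each digit has the law of the step $Z$ of type $(\rho,\epsilon,\delta)$. So $\log(\mu(x)/\mu'(x))$ has the law of $W$ when $x\sim\mu$. For $E=\{x:\mu(x)>e^a\mu'(x)\}$ we obtain
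\[
\mu(E)-e^a\mu'(E)=\mathbb E\bigl[(1-e^{a-W})_+\bigr]=\Delta(a)>d .
\]
The strict inequality persists, with the same $E$, for large finite $n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}

\begin{proof}
The equivalence is Theorems~\ref{th:main}(i) and~\ref{th:tight} with $a=\epsilon'$ and $d=\delta'$. Let $\tilde\epsilon<\epsilon$. Since $\epsilon'\le T\tilde\epsilon$, the event $W=T\epsilon$ gives
\[
\Delta(\epsilon')\ge\Bigl(\frac{\rho(1-\delta)k}{1+k}\Bigr)^T\bigl(1-e^{-T(\epsilon-\tilde\epsilon)}\bigr).
\]
As $\delta,\hat\delta\to0$, the right-hand side has a positive limit, whereas $\delta'\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:closed}}

\begin{proof}
In the walk of type $(\rho,\epsilon,\delta)$, replace each infinite step by an independent step equal to $\epsilon$ or $-\epsilon$ with probabilities $k/(1+k)$ and $1/(1+k)$. The new sum $V$ differs from $W$ with probability at most $\rho T\delta$. Its steps are independent, with mean $\rho\epsilon\tanh(\epsilon/2)$ and second moment $\rho\epsilon^2$.

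Bernstein's inequality \cite[Theorem~2.10]{BLM13} gives $\Pr\{V>\mathbb E[V]+\sqrt{2\nu L}+\epsilon L/3\}\le e^{-L}$ for any sum $V$ of independent variables in $[-\epsilon,\epsilon]$ whose second moments add up to at most $\nu$. Taking $\nu=\rho T\epsilon^2$ yields $\Delta(a)\le\Pr\{W>a\}\le\hat\delta+\rho T\delta$, and Theorem~\ref{th:main}(i) applies.
\end{proof}

\begin{thebibliography}{HHJM24}

\bibitem[BBG18]{BBG18} B.~Balle, G.~Barthe, and M.~Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. In \emph{NeurIPS}, 2018.

\bibitem[BDG$^+$22]{BDG22} M.~Bun, J.~Drechsler, M.~Gaboardi, A.~McMillan, and J.~Sarathy. Controlling privacy loss in sampling schemes: an analysis of stratified and cluster sampling. In \emph{FORC}, 2022. arXiv:2007.12674.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

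\bibitem[CJS24]{CJS24} R.~Chourasia, U.~Javaid, and B.~Sikdar. Laplace transform interpretation of differential privacy. arXiv:2411.09142, 2024.

\bibitem[DDR19]{DDR19} J.~Dong, D.~Durfee, and R.~Rogers. Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830, 2019.

\bibitem[DRS22]{DRS22} J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. Ser. B}, 84(1):3--37, 2022.

\bibitem[DRV10]{DRV10} C.~Dwork, G.~N. Rothblum, and S.~Vadhan. Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem[HG22]{HG22} B.~Has{\i}rc{\i}o\u{g}lu and D.~G\"und\"uz. Privacy amplification via random participation in federated learning. arXiv:2205.01556, 2022.

\bibitem[HHJM24]{HHJM24} Z.~Huang, W.~Huang, P.~Jawanpuria, and B.~Mishra. Federated learning on Riemannian manifolds with differential privacy. arXiv:2404.10029, April 2024.

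\bibitem[HMJG22]{HMJG22} A.~Han, B.~Mishra, P.~Jawanpuria, and J.~Gao. Differentially private Riemannian optimization. arXiv:2205.09494, 2022.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem[KLN$^+$11]{KLN11} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40(3):793--826, 2011.

\bibitem[KOV17]{KOV17} P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. \emph{IEEE Trans. Inform. Theory}, 63(6):4037--4049, 2017.

\bibitem[LM22]{LM22} J.~Li and S.~Ma. Federated learning on Riemannian manifolds. arXiv:2206.05668, 2022.

\bibitem[Lyu22]{Lyu22} X.~Lyu. Composition theorems for interactive differential privacy. arXiv:2207.09397, 2022.

\bibitem[MV16]{MV16} J.~Murtagh and S.~Vadhan. The complexity of computing the optimal composition of differential privacy. In \emph{TCC}, 2016. arXiv:1507.03113.

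\bibitem[PBG$^+$26]{PBG26} T.~Pautrel, F.~Bouchard, G.~Ginolhac, A.~Mian, and A.~Bellet. Projection-based federated learning on compact submanifolds with geometry-independent differential privacy. arXiv:2610.33712, 2026.

\bibitem[Ste22]{Ste22} T.~Steinke. Composition of differential privacy \& privacy amplification by subsampling. arXiv:2210.00597, 2022.

\bibitem[ZDW22]{ZDW22} Y.~Zhu, J.~Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. In \emph{AISTATS}, 2022.

\end{thebibliography}
\end{document}
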